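# A Stable Basis Update for Matrix Pencils of Any Index and Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a matrix pencil $A+tB$ of order $m$, Lamond updated a block diagonal factorization in $O(m^2)$ exact operations after a rank-one change, provided that the index is 1 and $B$ has nearly full rank. He left numerical stability aside. Here we show that a fully diagonal factorization $U(A+tB)V=tI-\Lambda$ can be updated backward stably, with no assumption on index, rank or regularity. For pencils of norm at most 1, our randomized algorithm spends $m^2\log^{O(1)}(m/\delta)$ bit operations on each change, in the worst case. After each change, with probability at least $1-\delta$, its output is the exact factorization of a complex pencil within distance $\delta$ of the current one. The changes may be unlimited in number and may depend on all earlier outputs. As a special case, the eigendecomposition of an arbitrary nonsymmetric matrix can be updated in nearly quadratic time. Moreover, we obtain all the eigenvalues of a nonsymmetric tridiagonal or Toeplitz pencil, with the same backward error and probability, in a nearly linear number of bit operations.

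## 1. INTRODUCTION

In *asymptotic linear programming* [15], with constraint coefficients linear in the time parameter, a basis matrix is a pencil $A+tB$, and a pivot replaces one of its columns. Lamond [17] expanded the inverse of the basis from a block diagonal factorization of the pencil. He then showed [18] that this factorization can be updated in $O(m^2)$ operations when every basis has index 1 and $B$ has bounded corank. His purpose was to learn whether an asymptotic pivot can be made as cheap as an ordinary one. An ordinary basis, however, can be updated stably and without structural assumptions, while [18] needs exact rank decisions and expressly leaves stability aside.

Later work on updates of general pencils and matrices also counts exact operations. Huang [14] treats arbitrary index with another canonical form. The Frobenius form of a matrix with $k$ invariant factors can be updated in about $km^2$ field operations [9], and more is known for generic matrices [2, 16]. Stable updating is classical for *symmetric* matrices, where it rests on the secular equation [3, 11]. For general matrices and pencils, the backward stable algorithms of [1] and [6] start from scratch and cost about one matrix multiplication. The obstacle to a nonsymmetric update is that a rank-one change can destroy the basis of eigenvectors in which the next change has to be expressed.

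In this paper we remove that obstacle. We maintain a complete diagonalization of an arbitrary pencil, up to a backward error $\delta$, with $m^2\log^{O(1)}(m/\delta)$ bit operations per rank-one change. Since the factors are written out, this is optimal apart from logarithms. We know of no earlier backward stable update of nearly quadratic cost, even for $B=I$.

The key fact is that a little noise *in the vectors of each change* keeps the whole pencil diagonalizable. With high probability, the eigenvalue condition numbers and reciprocal gaps are at most $(m/\delta)^{O(\log m)}$, however the changes are chosen. Regularization by noise is the "pseudospectral shattering" of [1, 6]; a version with sparse noise is in [22]. One such perturbation would serve for a sequence of changes fixed in advance. But the computed factors reveal it, and a pivot rule looks at those factors. Our noise is fresh at each step and does not raise the rank of the change.

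The proof makes quantitative the fact that a generic rank-one change removes the largest Jordan block of each eigenvalue (see [7]). It then uses the averaging argument from the cup game of Dietz and Sleator [8]. Successive rank-one perturbations, handled in a reference eigenbasis, are also used by Colbrook [4] to regularize a given matrix deterministically.

Because the noise does not raise ranks, it is compatible with Cuppen's divide-and-conquer method [5]. This gives nearly linear cost for the eigenvalues of nonsymmetric banded and Toeplitz pencils, as is known in the symmetric case [12, 23].

Our guarantee is a normwise backward error. The nearby pencil is complex and unstructured, and we do not determine the exact index. The algorithm is randomized, its working precision is polylogarithmic in $m/\delta$, and we have not optimized the logarithms.

Section 2 defines the problem. Section 3 describes the diagonal form and the series expansion that it yields, with Markov decision chains as an example. Section 4 gives the update when the eigenvalues are well separated, and Section 5 removes this assumption. Banded and Toeplitz pencils are treated in Section 6. The main results are Theorems 5.2, 5.4 and 6.1.

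## 2. DEFINITION OF THE UPDATE PROBLEM

A *pencil* is $M(t)=A+tB$, where $A$ and $B$ are complex $m\times m$ matrices. Its *eigenvalues* are the zeros of $\det M(t)$. Norms of vectors and matrices are Euclidean and spectral, and $\|M\|=\max(\|A\|,\|B\|)$. As in [18], a *modification* replaces $M$ by

$$\hat M(t)=M(t)+(\alpha+t\beta)w, \tag{1}$$

where $\alpha,\beta$ are columns and $w$ is a row. In a simplex pivot, $w$ is a coordinate vector. Unrelated rank-one changes of $A$ and $B$ amount to two modifications.

We are given pencils $M_0,M_1,\dots$ of order $m\ge2$, each a modification of its predecessor, with $\|M_n\|\le1$. After rescaling the vectors in (1), we may assume $\|w\|\le1$ and $\|\alpha\|,\|\beta\|\le2$. Entries of these vectors and of the current pencil can be read to any required accuracy. Each modification may depend on everything the algorithm has done so far, including its random choices.

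The algorithms use rounded fixed-point arithmetic, and we count bit operations. Given $0<\delta\le1/2$, the notation $\tilde O$ omits factors polynomial in $\log(m/\delta)$. Exponents written $O(1)$ are absolute constants.

## 3. DIAGONAL FORM OF THE BASIS

A triple $(U,V,\Lambda)$, with $U,V$ nonsingular and $\Lambda=\operatorname{diag}(\lambda_i)$, *represents* the pencil

$$N(t)=U^{-1}(tI-\Lambda)V^{-1}.$$

If $v_i$ are the columns of $V$ and $u_i$ the rows of $U$, then

$$N(t)^{-1}=\sum_{i=1}^m\frac{v_iu_i}{t-\lambda_i}. \tag{2}$$

If $B$ is the coefficient of $t$ in $N$, then

$$U^{-1}=BV,\qquad V^{-1}=UB. \tag{3}$$

Equation (2) solves a basis system for any $t$ in $O(m^2)$ arithmetic operations. It also supplies the expansion needed in asymptotic linear programming, whatever the index.

LEMMA 3.1. *Let $M(t)$ be nonsingular for $|t|\ge\rho$, with $M(t)^{-1}=\sum_jC_jt^{-j}$ there, and let $\Gamma=\max_{|t|=\rho}\|M(t)^{-1}\|$. Suppose $(U,V,\Lambda)$ represents a pencil $N$ with $\|N-M\|\le\delta$, where $\delta(1+\rho)\Gamma\le1/2$. Let $D_j$ be diagonal, with $i$th entry $\lambda_i^{j-1}$ if $j\ge1$ and $|\lambda_i|<\rho$, with $i$th entry $-\lambda_i^{j-1}$ if $j\le0$ and $|\lambda_i|>\rho$, and with all other entries zero. Then*

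$$\|C_j-VD_jU\|\le2\delta(1+\rho)\Gamma^2\rho^j.$$

*Proof.* On $|t|=\rho$, the Neumann series shows that $N(t)$ is nonsingular and that $\|N(t)^{-1}-M(t)^{-1}\|\le2\delta(1+\rho)\Gamma^2$. Multiply by $t^{j-1}/(2\pi i)$, integrate around the circle, and use (2). ∎

For example, in a Markov decision chain the transposed basis is $I+t(I-P)$, with $P$ stochastic [18]. Its inverse is $P^*+H(tI+H)^{-1}$, where $P^*$ is the limiting matrix and $H$ the deviation matrix. One may therefore take $\rho=2\|H\|+1$, and then $\Gamma\le\sqrt m+1$. So the number of digits needed for a fixed coefficient grows only logarithmically with $\|H\|$, and the number of recurrent classes plays no role.

Let $K\ge4$. We call a pencil *$K$-simple* if

* $m$, $\|M\|$ and $\|B^{-1}\|$ are at most $K$;
* its $m$ eigenvalues are at least $1/K$ apart;
* every residue of $M(t)^{-1}$ has norm at most $K$.

Its eigenvalues then have modulus at most $K^2$, and by partial fractions

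$$\|M(t)^{-1}\|\le K^2/\min_i|t-\lambda_i|. \tag{4}$$

Two pencils form a *$K$-separated pair* if both are $K$-simple and every eigenvalue of one is at least $1/K$ from every eigenvalue of the other.

LEMMA 3.2. *If each pencil of a $K$-separated pair is perturbed by at most $K^{-7}$ in norm, the resulting pair is $K^3$-separated.*

*Proof.* Take a circle of radius $1/(4K)$ about an eigenvalue of either pencil. On it the inverse has norm at most $4K^3$, and the perturbation has norm at most $2K^{-5}$. As the perturbation grows from zero, the pencil therefore stays nonsingular on the circle, with inverse of norm at most $8K^3$. By the argument principle the circle still encloses exactly one eigenvalue, and by Cauchy's formula its residue has norm at most $2K^2$. All gaps remain at least $1/(2K)$, and $\|B^{-1}\|$ at most doubles. ∎

## 4. RANK-ONE UPDATE FOR A SEPARATED PAIR

Throughout this section, the pencils $M,\hat M$ of (1) form a $K$-separated pair, and $\|\alpha\|,\|\beta\|,\|w\|\le K$. The triple $(U,V,\Lambda)$ represents $M$, with $\|U\|,\|V\|\le K^8$. Put

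$$x=U\alpha,\qquad y=U\beta,\qquad c=wV,\qquad f=x+\Lambda y. \tag{5}$$

The *secular function* is

$$\varphi(t)=\frac{\det\hat M(t)}{\det M(t)}=1+wM(t)^{-1}(\alpha+t\beta)=1+cy+\sum_i\frac{c_if_i}{t-\lambda_i}. \tag{6}$$

Its zeros are simple and are the eigenvalues $\mu_1,\dots,\mu_m$ of $\hat M$. Define $\hat\Lambda=\operatorname{diag}(\mu_j)$ and

$$S_{ij}=y_i+\frac{f_i}{\mu_j-\lambda_i},\qquad T_{ji}=\frac{-c_i}{\varphi'(\mu_j)(\mu_j-\lambda_i)}. \tag{7}$$

These are the nonsymmetric analogues of the formulas in [3]. The point of the next lemma is that its norm bounds do not depend on $U$ and $V$.

LEMMA 4.1. *Let $\hat U=TU$ and $\hat V=VS$. Then $(\hat U,\hat V,\hat\Lambda)$ represents $\hat M$, and*

$$\|\hat U\|\le K^3,\qquad\|\hat V\|\le2K^7,\qquad|\varphi'(\mu_j)|\ge1/(2K^5).$$

*Proof.* The columns of $\hat V$ and the rows of $\hat U$ are

$$\hat v_j=M(\mu_j)^{-1}(\alpha+\mu_j\beta),\qquad\hat u_j=-wM(\mu_j)^{-1}/\varphi'(\mu_j).$$

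By the Sherman–Morrison formula, $\hat v_j\hat u_j$ is the residue of $\hat M(t)^{-1}$ at $\mu_j$. Since $\hat M(t)^{-1}$ has only these simple poles and vanishes at infinity, it equals $\hat V(tI-\hat\Lambda)^{-1}\hat U$.

By (4), $\|\hat v_j\|\le K^3\cdot2K^3$. The equation $\varphi(\mu_j)=0$ says that $w\hat v_j=-1$. Hence $\|\hat v_j\|\ge1/K$, and the bound on residues gives $\|\hat u_j\|\le K^2$. The same equation gives $\|wM(\mu_j)^{-1}\|\ge1/(2K^3)$, and the bound on $\varphi'$ follows. ∎

We use a simple form of the fast multipole method [10].

LEMMA 4.2. *Given at most $n\le K$ sources $\lambda_i$, weights $a_i$ and targets $\tau_j$, all of modulus at most $K$ and with $|\tau_j-\lambda_i|\ge1/K$, all the sums $\sum_ia_i/(\tau_j-\lambda_i)$ can be computed within $\theta\in(0,1)$ in $n\log^{O(1)}(K/\theta)$ bit operations.*

*Proof.* Use nested square grids whose sides $h$ are powers of two, from above $2K$ to below $1/(3K)$. Call two squares of one grid adjacent if their closures meet. For each source and target there is exactly one grid in which their squares are not adjacent while the parent squares are. If $z$ is the center of that source square, then

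$$\frac1{\tau-\lambda}=\frac1h\sum_{l\ge0}\Big(\frac{\lambda-z}h\Big)^l\Big(\frac h{\tau-z}\Big)^{l+1}. \tag{8}$$

The two bases have moduli at most $1/\sqrt2$ and $2/3$, so $O(\log(K/\theta))$ terms and bits suffice. For each occupied source square, form the weighted sums of the first factors. Each target then uses $O(1)$ squares of each grid, which are located by sorting. ∎

Next we solve the secular equation. Finding zeros from local approximations of low degree is an idea that we take from Moroz [20].

LEMMA 4.3. *Let $0<\theta<1$. From $\Lambda$ and the vectors (5), given to $O(\log(K/\theta))$ bits, all $\mu_j$ and $1/\varphi'(\mu_j)$ can be computed within $2\theta$ in $m\log^{O(1)}(K/\theta)$ bit operations.*

*Proof.* We may assume $\theta\le1/(256K)$. Exchanging the roles of the two pencils in (6) gives $1/\varphi(t)=1-w\hat M(t)^{-1}(\alpha+t\beta)$. Thus (4) yields

$$|\varphi(t)|\ge\theta K^{-O(1)}\quad\text{if } |t|\le6K^2\text{ and }\min_j|t-\mu_j|\ge\theta. \tag{9}$$

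For each $i$, and each power of two $h\in(1/(8K),K^2/2]$, list the points $z$ of the square lattice of spacing $h/16$ that lie within $9h$ of $\lambda_i$. Keep the pair $(z,h)$ if, in the grid of side $h$, no square adjacent to that of $z$ contains an eigenvalue of $M$. There are $O(m\log K)$ kept pairs, and each has $\min_i|z-\lambda_i|\ge h$.

Every $\mu_j$ is within $h/16$ of some kept $(z,h)$. Indeed, choose $h$ with $4h\le\min_i|\mu_j-\lambda_i|<8h$ and take the nearest lattice point. It is kept because $4-1/16>2\sqrt2$.

For a kept pair, $\varphi$ is analytic and bounded by $K^{O(1)}$ on $|t-z|\le h/2$. Interpolate it at $q$ equally spaced points of $|t-z|=h/4$. By Cauchy's estimates, the interpolation error on $|t-z|\le h/4$ is at most $2^{-q}K^{O(1)}$. Errors in the values are amplified by at most $q$. One application of Lemma 4.2, with a fixed power of $K$, supplies the values for all kept pairs. With $q=O(\log(K/\theta))$ we thus obtain a polynomial $p$ whose error on this disc is below the bound in (9).

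By (9), every zero of $p$ in the disc is within $\theta$ of some $\mu_j$. Conversely, if $|\mu_j-z|\le h/16$, Rouché's theorem gives a zero of $p$ within $\theta$ of $\mu_j$. The zeros of $p$ can be approximated within $\theta$ in time polynomial in $q$, the length of its coefficients and $\log(1/\theta)$; see, e.g., [21]. Retain the approximations within $h/8$ of $z$.

Over all kept pairs, each retained point is within $2\theta$ of some $\mu_j$, and every $\mu_j$ occurs. Since the $\mu_j$ are at least $256\theta$ apart, duplicates are removed by sorting on a grid of side $4\theta$. Finally, Lemma 4.2 and a difference quotient with step $(\theta/K)^{O(1)}$ give $\varphi'(\mu_j)$, which can be inverted accurately by Lemma 4.1. ∎

The update is summarized in Figure 1.

> *Step 1.* Compute the vectors (5).
> *Step 2.* Find the $\mu_j$ and $1/\varphi'(\mu_j)$ by Lemma 4.3.
> *Step 3.* Form $VS$ row by row and $TU$ column by column, by Lemma 4.2.

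FIG. 1. Update for a separated pair.

LEMMA 4.4. *For $0<\eta<1$, the procedure of Figure 1 can be carried out in $m^2\log^{O(1)}(K/\eta)$ bit operations so that the computed triple represents a pencil within $\eta$ of $\hat M$, and its first two factors have norm at most $K^8$.*

*Proof.* All numbers in (5) and (7), and the reciprocals of all denominators, are at most $K^{O(1)}$. So $\hat U,\hat V,\hat\Lambda$ are obtained within $\eta K^{-a}$ at the stated cost, for any fixed $a$. By (3) and Lemma 4.1, $\hat U^{-1}$ and $\hat V^{-1}$ have norm $K^{O(1)}$. The represented pencil therefore moves by at most $\eta K^{-a+O(1)}$, and we take $a$ large. ∎

## 5. WHEN THE MODIFIED PENCIL IS ARBITRARY

Call a complex random variable $\xi$ *uniform* if it is uniformly distributed on the square with vertices $\pm1\pm i$. Its density is $1/4$, and $|z|^{-3/2}$ has integral $4\pi$ over the unit disc. Hence, for $b\ne0$,

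$$\mathbf E\,|a+b\xi|^{-3/2}\le(1+\pi)|b|^{-3/2}\le5|b|^{-3/2}. \tag{10}$$

Fix $0<\gamma\le1/\sqrt{2m}$. To *smooth* a modification, we add $\gamma$ times a fresh independent uniform variable to each entry of $\alpha,\beta,w$. The result is again a modification. If $\|w\|\le1$ and $\|\alpha\|,\|\beta\|\le2$, smoothing changes the modified pencil by at most

$$4\gamma\sqrt{2m}\le6\gamma\sqrt m. \tag{11}$$

For a pencil $M$, let $s_k(t)$ be the product of the $k$ largest singular values of $(1+|t|)M(t)^{-1}$, taken to be infinite if $M(t)$ is singular. Put $X_k(t)=s_k(t)^{3/2}$. The exponent is below 2, so that simple eigenvalues give integrable singularities. It is above 1, so that a double eigenvalue makes $X_2$ nonintegrable. For $Q\ge1$ put

$$C=25\,(2mQ/\gamma^2)^{3/2}.$$

LEMMA 5.1. *Fix a pencil $M$, a point $t$ at which it is nonsingular, and a modification. Let $\hat M$ result from the smoothed modification, and suppose that always $\|\hat M\|\le Q$. Then, at $t$,*

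$$\mathbf E\hat X_k\le C\,\frac{X_{k+1}}{X_1}\quad(1\le k<m),\qquad\mathbf E\hat X_m\le C\,\frac{X_m}{X_1}.$$

*Proof.* Let $G=M(t)/(1+|t|)$, and write $\hat G=G+u\tilde w$. Here $u=(\tilde\alpha+t\tilde\beta)/(1+|t|)$, and tildes denote the smoothed vectors. Then $\det\hat G=\varphi\det G$, with $\varphi=1+\tilde wG^{-1}u$.

Choose $i,j$ with $|(G^{-1})_{ij}|\ge s_1/m$. The number $\varphi$ is affine in the uniform variable added to $w_i$, with coefficient $\gamma(G^{-1}u)_i$. In turn, $(G^{-1}u)_i$ is affine in the variables added to $\alpha_j$ and $\beta_j$, and one of these two coefficients has modulus at least $\gamma s_1/(2m)$. Two applications of (10) give

$$\mathbf E|\varphi|^{-3/2}\le25\,(2m/\gamma^2)^{3/2}/X_1. \tag{12}$$

Number singular values in decreasing order. Since $\hat G-G$ has rank at most one, $\sigma_{l+1}(\hat G)\le\sigma_l(G)$ [13, Section 3.3]. Also $\sigma_1(\hat G)\le Q$. For $k<m$, therefore,

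$$\hat s_k=\frac{\sigma_1(\hat G)\cdots\sigma_{m-k}(\hat G)}{|\det\hat G|}\le\frac{Q\,\sigma_1(G)\cdots\sigma_{m-k-1}(G)}{|\varphi|\,|\det G|}=\frac{Q\,s_{k+1}}{|\varphi|}.$$

Moreover $\hat s_m=s_m/|\varphi|$. Now use (12). ∎

Thus a smoothed modification discards the worst singular value, and costs a single factor $C$ for all the others together. We say that a random pencil has *level* $\kappa$ if $\mathbf EX_k(t)\le\kappa^k$ for all $k$ and all complex $t$.

THEOREM 5.2. *Let $Y_0$ have level $\kappa\ge C$. Let each $Y_{n+1}$ arise from $Y_n$ by smoothing a modification, which may depend arbitrarily on the past, and suppose that always $\|Y_n\|\le Q$. Then every $Y_n$ has level $\kappa\,C^{1+\ln m}$.*

*Proof.* Put $\kappa_m=\kappa$ and $\kappa_k=C^{1/k}\kappa_{k+1}$ for $k<m$. All these numbers are at most $\kappa C^{1+\ln m}$. Fix $t$. We show by induction on $n$ that $\mathbf EX_k\le\kappa_k^k$ for all $k$, which is true for $n=0$.

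Let hats refer to $Y_{n+1}$. By the induction hypothesis, $Y_n(t)$ is almost surely nonsingular, so Lemma 5.1 applies conditionally on the past. The largest of several numbers is at least their geometric mean, so $X_1\ge X_{k+1}^{1/(k+1)}$. For $k<m$, Jensen's inequality gives

$$\mathbf E\hat X_k\le C\,\mathbf E\big[X_{k+1}^{k/(k+1)}\big]\le C\kappa_{k+1}^k=\kappa_k^k.$$

In the same way, $\mathbf E\hat X_m\le C\kappa^{m-1}\le\kappa^m$. ∎

LEMMA 5.3. *In Theorem 5.2, let $m\ge2$, $\bar\kappa=\kappa C^{1+\ln m}$ and $0<\epsilon<1$. There is a number $K=(\bar\kappa/\epsilon)^{O(1)}$ such that, for each $n$, the pair $Y_n,Y_{n+1}$ is $K$-separated with probability at least $1-\epsilon$.*

*Proof.* Note that $m,Q\le\bar\kappa$. For either pencil, $X_1(t)\to\|B^{-1}\|^{3/2}$ as $t\to\infty$. By Fatou's lemma and Markov's inequality, with probability at least $1-\epsilon/2$ both pencils have $\|B^{-1}\|\le4\bar\kappa/\epsilon$. Their eigenvalues then have modulus at most $R=4Q\bar\kappa/\epsilon$.

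Lemma 5.1 gives $\mathbf E[X_1\hat X_1]\le C\,\mathbf EX_2\le\bar\kappa^3$. Consider the area integral

$$J=\int_{|t|\le R+1}\big(X_1+\hat X_1+X_2+\hat X_2+X_1\hat X_1\big).$$

With probability at least $1-\epsilon/2$, it is at most $J_0=10\pi(R+1)^2\bar\kappa^3/\epsilon$. Assume that both events occur.

The matrix $Y_n(t)^{-1}B$ has eigenvalues $1/(t-\lambda_i)$. Weyl's inequalities between eigenvalues and singular values [13, Section 3.3] give

$$s_1(t)\ge\frac1{Q|t-\lambda_i|},\qquad s_2(t)\ge\frac1{Q^2|t-\lambda_i||t-\lambda_j|}\quad(i\ne j),$$

and likewise for $Y_{n+1}$. Suppose that two of the $2m$ eigenvalues, counted with multiplicity, are within $d\in(0,1]$ of each other. On the disc of radius $d$ about one of them, one of $s_2$, $\hat s_2$, $s_1\hat s_1$ is at least $1/(2Q^2d^2)$. Hence

$$J_0\ge\pi d^2(2Q^2d^2)^{-3/2}\ge1/(Q^3d).$$

So all $2m$ eigenvalues are at least $g=1/(Q^3J_0)$ apart.

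The residue at $\lambda_i$ is the mean of the analytic function $(t-\lambda_i)Y_n(t)^{-1}$ over the disc of radius $g/2$ about $\lambda_i$. Since $s_1\le1+X_1$, its norm is at most $1+4J_0/(\pi g^2)$. The same holds for $Y_{n+1}$. ∎

To start the process we use a *seed*. This is a fixed diagonal pencil with $\gamma(\xi_i+t\xi_i')$ added to its $i$th diagonal entry, the variables being independent and uniform. Bounding $X_k$ by a sum over all $k$-sets of diagonal entries and using (10), we get

$$\mathbf EX_k\le\big(5m(2/\gamma)^{3/2}\big)^k\le C^k.$$

So a seed has level $C$.

THEOREM 5.4. *Let $M_0,M_1,\dots$ be pencils of norm at most 1, each an adaptively chosen modification of its predecessor, as in Section 2. There is a randomized algorithm which spends $\tilde O(m^3)$ bit operations on $M_0$ and $\tilde O(m^2)$ on each modification, in the worst case, and outputs a triple $(U,V,\Lambda)$ for each $M_n$. For every $n$, with probability at least $1-\delta$,*

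$$\|U^{-1}(tI-\Lambda)V^{-1}-M_n\|\le\delta,$$

*and the norms of $U,U^{-1},V,V^{-1},\Lambda$ are at most $(m/\delta)^{O(\log m)}$.*

*Proof.* We first treat a *run*: a sequence of at most $3m$ modifications that starts from the zero pencil and stays in the unit ball. Take $Q=2$, and let $\gamma$ be the largest power of two not exceeding $\delta/(40m^2)$. Let $Y_0$ be the seed obtained from the zero pencil, and obtain $Y_1,Y_2,\dots$ by smoothing the modifications of the run. These pencils are defined exactly, although the algorithm reads only the leading bits of the random variables. By (11), $Y_n$ always differs from the true pencil by at most

$$2\gamma+18\gamma m^{3/2}\le\delta/2.$$

In particular $\|Y_n\|\le Q$.

Apply Lemma 5.3 with $\kappa=C$ and $\epsilon=\delta/(3m)$. With probability at least $1-\delta$, all consecutive pairs are $K_0$-separated, where $K_0=(m/\delta)^{O(\log m)}$. Assume this event, and put

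$$K=K_0^3,\qquad\eta=\frac{\min(K_0^{-7},\,\delta/2)}{3m+1}.$$

We claim that the algorithm can maintain a triple with $\|U\|,\|V\|\le K^8$ which represents a pencil $N_n$ satisfying

$$\|N_n-Y_n\|\le(n+1)\eta. \tag{13}$$

For $Y_0=A+tB$, take $V=I$ and round the diagonal matrices $U=B^{-1}$ and $\Lambda=-B^{-1}A$. Given (13), let $\hat N$ be $N_n$ plus the next smoothed modification. Then $\hat N-Y_{n+1}=N_n-Y_n$, so $N_n,\hat N$ is a $K$-separated pair by Lemma 3.2. Lemma 4.4 produces $N_{n+1}$ within $\eta$ of $\hat N$, at cost $\tilde O(m^2)$. This proves the claim.

The error bound of the theorem follows from (13), and the norm bounds follow from (3) and $\Lambda=-UN_n(0)V$. Outside the assumed event, we stop a run as soon as it exceeds its allotted time or word length. The cost bound therefore always holds.

The first run builds $M_0$ by inserting its columns one at a time. Divide the subsequent modifications into periods of length $m$. During each period one run supplies the outputs, while a new run is prepared.

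Before step $i$ of a period, the new run holds the current pencil with columns $i,\dots,m$ set to zero. At step $i$ it receives the incoming modification, with entries $i,\dots,m$ of $w$ set to zero. It then inserts column $i$ of the new current pencil. Setting columns to zero does not increase the norm. At the end of the period the new run holds the entire pencil, and it supplies the outputs for the next period.

Each run thus receives at most $3m$ modifications, and each step requires three updates. Since a run is built from the true data, it inherits neither the errors nor the failures of earlier runs. ∎

COROLLARY 5.5. *Let $A_0,A_1,\dots$ be complex matrices of norm at most 1, related by adaptively chosen rank-one changes. At the costs of Theorem 5.4, one can maintain $V$, $W$ and a diagonal $\Lambda$ such that, for every $n$, with probability at least $1-\delta$,*

$$\|A_n-V\Lambda V^{-1}\|\le4\delta,\qquad\|VW-I\|\le\delta,\qquad\|V\|\,\|V^{-1}\|\le(m/\delta)^{O(\log m)}.$$

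*Proof.* Apply the theorem to $tI-A_n$, and let $tB'-A'$ be the represented pencil. Then $V\Lambda V^{-1}=B'^{-1}A'$. This is within $4\delta$ of $A_n$, because $\|B'^{-1}\|\le2$ and $\|A'-B'A_n\|\le2\delta$.

Start each run with $W=I$. Comparing coefficients of $t$ in Lemma 4.1 gives $S^{-1}=T(I+yc)$, so Lemma 4.2 lets us replace $W$ by $S^{-1}W$ at cost $\tilde O(m^2)$. In exact arithmetic this leaves $VW$ unchanged. All the matrices involved have norm $K^{O(1)}$, so we can keep the change of $VW$ due to rounding below $\delta/(3m)$ per step. ∎

## 6. SPECIAL CASE: BANDED AND TOEPLITZ PENCILS

Only steps 1 and 3 of Figure 1 have quadratic cost. For structured pencils this cost can be avoided by keeping $U$ and $V$ as products.

Let $r\ge1$. A pencil is *$r$-hierarchical* if it has order 1, or if it is obtained by $r$ modifications, possibly zero, from the direct sum of two $r$-hierarchical pencils of orders $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Its *description* consists of the scalars at the leaves of this binary tree and the vectors at the other nodes. In this section $\tilde O$ also omits powers of $\log r$.

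THEOREM 6.1. *Let $M$ be an $r$-hierarchical pencil, given by a description whose scalars and vectors have norm at most 1. A randomized algorithm computes, in $\tilde O(r^2m)$ bit operations, a triple $(U,V,\Lambda)$ which with probability at least $1-\delta$ represents a pencil within $\delta$ of $M$. The matrix $\Lambda$ is explicit. The factors $U,V$ are stored as products, and can be applied to a unit row or column vector, within $\delta$, in $\tilde O(rm)$ bit operations.*

*Proof.* Let $d=\lceil\log_2m\rceil$ and $Q=2+rd$, and let $\gamma$ be the largest power of two not exceeding $\delta/(16rmd)$. Turn each leaf into a seed, and smooth every modification. Nodes at the same depth act on disjoint diagonal blocks. By (11), the total change is at most $2\gamma+6\gamma rd\sqrt m\le\delta/2$, and all intermediate pencils have norm at most $Q$.

If two independent pencils have level $\kappa$, their direct sum satisfies $X_k\le\sum_jX_j'X_{k-j}''$, with $X_0'=X_0''=1$. Hence $\mathbf EX_k\le(k+1)\kappa^k$, and the direct sum has level $2\kappa$. Theorem 5.2 remains valid with a larger constant $C$, so we use the constant for order $m$ at all nodes. By induction, every pencil that occurs has level $C(2C^{1+\ln m})^d$.

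There are fewer than $rm$ modifications. By Lemma 5.3, with probability at least $1-\delta$ each of them relates a $K_0$-separated pair, where $\log K_0=O(\log^2m\,\log(rm/\delta))$. We now proceed from the leaves to the root as in Theorem 5.4, with $K=K_0^3$ and $\eta=\min(K_0^{-7},\delta/2)/(1+rd)$. Direct sums preserve the bounds on norms and errors.

The only difference is that we omit step 3 of Figure 1 and store the rounded parameters in (7). They define matrices close to $S$ and $T$. The new $V$ and $U$ are, by definition, the exact products with these matrices. The error analysis of Lemma 4.4 is unchanged.

At a node of order $n$, each of $U,V$ is thus a product of $O(rd)$ block diagonal factors. Lemma 4.2 applies any factor to a row or column in $\tilde O(n)$ bit operations. A product of consecutive factors of $V$ has the form $V_1^{-1}V_2$, where $V_1,V_2$ are direct sums of right factors of stored triples. By (3), its norm is $K^{O(1)}$. The same holds for $U$. Intermediate vectors and rounding errors are therefore magnified by at most $K^{O(1)}$, however many factors there are.

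It follows that the vectors (5) cost $\tilde O(rn)$, while Lemma 4.3 costs $\tilde O(n)$. The node costs $\tilde O(r^2n)$, and the result follows by summing over the tree. ∎

COROLLARY 6.2. *Let $\|A\|,\|B\|\le1$. With probability at least $1-\delta$, one can compute all the eigenvalues of some complex pencil within $\delta$ of $A+tB$, together with its eigenvectors in product form,*

(a) *in $\tilde O(b^2m)$ bit operations if $A$ and $B$ have half-bandwidth at most $b$, where $1\le b\le m$;*

(b) *in $\tilde O(m)$ bit operations if $A$ and $B$ are Toeplitz.*

*Proof.* (a) The entries coupling the two halves of a diagonal block lie in at most $2b$ columns. So the pencil is $2b$-hierarchical.

(b) We use the known compressibility of Toeplitz matrices in the Fourier basis [19]. If $Z$ is the cyclic shift, $ZA-AZ$ is supported on one row and one column. Let $F$ be the unitary Fourier matrix, with $FZF^*=\operatorname{diag}(\omega_j)$ and the roots of unity $\omega_j$ in cyclic order. Then

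$$(FAF^*)_{jk}=\frac{p_jq_k+p_j'q_k'}{\omega_j-\omega_k}\qquad(j\ne k).$$

The four vectors, and the diagonal of $FAF^*$, are obtained by fast Fourier transforms.

An off-diagonal block at a node of the tree corresponds to two disjoint arcs of the unit circle. Expand its entries by (8). In the grid of side $h$, a contributing source and target are $O(h)$ apart, so both lie within $O(h)$ of an end of the first arc. Hence $O(1)$ pairs of squares contribute for each grid. The block is therefore within $\delta/(4m)$ of a sum of $\log^{O(1)}(m/\delta)$ explicit rank-one matrices, whose vectors have norm $m^{O(1)}$.

Treating $B$ alike, we obtain in $\tilde O(m)$ bit operations an $r$-hierarchical pencil within $\delta/2$ of $F(A+tB)F^*$, with $r=\log^{O(1)}(m/\delta)$. Scale its description by a fixed power of $m$, and apply Theorem 6.1 with $\delta/m^{O(1)}$ in place of $\delta$. ∎
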